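# A sharp threshold for the estimation of bid-ask spreads from serially dependent prices and trades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the market model of Brouty, Garcin, and Roccaro in which the log mid price is a fractional Brownian motion and the trade direction is the sign of a hidden Ornstein-Uhlenbeck process. We ask how small the spread may be, relative to the standard deviation of one mid-price return, if it is to be recovered from $n$ returns observed in a fixed window. For every Hurst exponent $H$, there is a sharp threshold at $(\kappa_H/\log n)^{1/4}$, with an explicit constant $\kappa_H$. Below it, no procedure can tell the spread from zero. At $(\beta\kappa_H/\log n)^{1/4}$, with $\beta>1$, the optimal relative error is $n^{-(1-1/\beta)/4+o(1)}$, and it is attained without knowing the other parameters. Moment statistics of bounded degree do not react to spreads of this order.

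## 1 Introduction

When quotes are not available, the bid-ask spread has to be inferred from transaction prices. Since Roll [19], this inference has relied on the bounce between the bid and the ask. A bounce only occurs when the trade direction changes. A persistent order flow therefore biases the classical estimators, and it also removes most of the information they use.

Chen, Linton, and Yi [7] identify the spread in extensions of Roll's model that include dependent trades, and root-$n$ estimators for extended Roll models are given in [6]. Brouty, Garcin, and Roccaro [4] allow serial dependence in both components of the price. They use a fractional Brownian motion (fBm) for the mid price and a binarized Ornstein-Uhlenbeck process for the trades. After replacing the correlation of the latter by an exponential, they obtain asymptotically normal moment estimators. In all these works, the spread and the sampling step are fixed while the sample grows.

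We keep the binarized process itself, fix the observation window, and increase the sampling frequency. The exact correlation at lag $t$, computed in [4, Proposition 5], behaves like $1-c\sqrt t$ near zero. Thus only about $\sqrt n$ of the $n$ returns contain a bounce, and these returns cluster around an unknown set of dimension $1/2$. What is the smallest spread that can still be estimated, and how accurately? We determine the threshold with its exact constant, and the minimax exponent at every level above it. To our knowledge, neither was known, even for a Brownian mid price.

The closest earlier work lies outside finance. Harris and Keane [9] and Levin, Pemantle, and Peres [15] study the detection of a fixed bias that is present only at hidden renewal times. For a renewal set of dimension $1/2$, the likelihood ratio of such a problem is the partition function of a marginally relevant pinning model. Its transition occurs at an amplitude of order $(\log n)^{-1/2}$ [3, 5, 21]. Those results concern signals of constant sign, renewal times, and independent noise. Here the bounces alternate in sign, their dates do not form a renewal process, and the noise may have long memory. The alternation changes even the order of the threshold. An exponent of the form $1-1/\beta$ also appears in the decay of supercritical polymer partition functions [2], but the pinning and polymer papers do not address estimation.

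Two tools may be of separate use. The first is an excursion decomposition which gives sharp high moments of the overlap of two order flows, including for long-range kernels. The second bounds the Fisher information about the amplitude of any finitely supported signal in Gaussian noise by a relative entropy.

Section 2 presents the model, the estimator, and the main results. Section 3 compares them with moment methods, and Section 4 concludes. All proofs are in the appendices.

## 2 Market model and limits of spread estimation

### 2.1 Statement of the problem

**Assumption 1.** For $t\in[0,1]$, the log-price is
$$p_t=p^\star_0+\sigma B^H_t+\frac S2\,\mathrm{sgn}(\eta^\star_t),\qquad d\eta_t^\star=-\theta\eta^\star_t\,dt+\Xi\,dw_t .$$
Here $B^H$ is a standard fBm, $w$ is a Brownian motion, and $\eta^\star$ is stationary and independent of $B^H$. The parameters $H\in(0,1)$ and $\sigma,\theta,\Xi>0$ are fixed.

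The level $p_0^\star$ is unknown, and the data are the $n$ returns at step $\tau=1/n$. The spread $S\ge0$ may depend on $n$. We set
$$a=\frac{S}{\sigma\tau^H},\qquad W_t=\frac{\sqrt n}{\Xi}\,\eta^\star_{t/n},\qquad d_i=\mathbf 1_{W_i>0}-\mathbf 1_{W_{i-1}>0}.$$
The normalized returns are then
$$X_i=\frac{p_{i\tau}-p_{(i-1)\tau}}{\sigma\tau^H}=G_i+a\,d_i,\qquad 1\le i\le n,$$
where $G$ is a standard fractional Gaussian noise (fGn). An index $i$ with $d_i\neq0$ is called a *bounce*.

Let $\mathcal E$ be the event that $\eta^\star$ vanishes somewhere in $[0,1]$. Its probability is positive and does not depend on $n$. Outside $\mathcal E$, the returns do not depend on $S$. We therefore write $\mathbb P_a$ and $\mathbb E_a$ for the probability and the expectation **conditional on $\mathcal E$**.

The spectral density of $G$, normalized to have average 1 on $[-\pi,\pi]$, is
$$f_H(\omega)=C_H|1-e^{\mathrm i\omega}|^2\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-1-2H}\asymp|\omega|^{1-2H}.\tag{1}$$
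The size of the spread will be measured by
$$\beta_n(a)=\frac{a^4\log n}{\kappa_H},\qquad \kappa_H=4\pi^3\left(\int_{-\pi}^{\pi}\frac{f_{1/4}(\omega)^2}{f_H(\omega)^2}\,d\omega\right)^{-1}.$$
The integral is finite for all $H\in(0,1)$. For example, $\kappa_{1/4}=2\pi^2$ and $\kappa_{1/2}\approx16.75$.

### 2.2 Overlap of two independent order flows

For $L\geq1$, let $D_L(\omega)=|1-e^{\mathrm iL\omega}|^2/|1-e^{\mathrm i\omega}|^2$. A non-zero function $g$ is called *admissible* if
$$g=\sum_{L\ge1}c_LD_L\quad\text{with}\quad\|g\|:=\sum_{L\ge1}L|c_L|<\infty .$$
Non-zero real even trigonometric polynomials are admissible, and so is $1/f_H$ by Lemma 2. We denote the Fourier coefficients of $g$ by $g_h$ and put
$$\Gamma(g)=\frac1{4\pi^3}\int_{-\pi}^\pi g^2f_{1/4}^2,\qquad\text{so that}\quad\Gamma(1/f_H)=1/\kappa_H .$$

In this subsection, $W$ and $W'$ are independent standard Brownian motions, with bounce sequences $d$ and $d'$. Expectation is written $\mathbf E$, or $\mathbf E_x$ when $(W_0,W_0')=x$. Starting points always have non-zero coordinates. For integers $s\le t$, the *overlap* is
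$$\Omega_{s,t}=\sum_{s<i,j\le t}g_{i-j}\,d_id'_j .$$
Both the lower bounds and the estimator depend on its moments.

**Proposition 1.** *Let $g$ be admissible. As $m\to\infty$:*

1. *$\mathbf E_x\Omega_{0,j}^2\le(2\Gamma(g)+o(1))\log m$, uniformly in $x$ and $j\le m$;*
2. *$\mathbf E_x\Omega_{0,j}^2\ge(2\Gamma(g)-o(1))\log m$, uniformly in $|x|\le\log m$ and $m/\log m\le j\le m$;*
3. *$\mathbf E\,\Omega_{0,m}^2=O(1)$ if $W_0$ and $W_0'$ have densities bounded by a constant times $m^{-1/2}$.*

The proof, in Appendix B.1, explains the presence of $f_{1/4}$. After integration over the starting point, the bounces have the covariance of an fGn of exponent $1/4$, up to a constant factor.

**Proposition 2.** *Let $g$ be admissible. As $m\to\infty$:*

1. *uniformly in $k\geq1$ and in the initial laws,*
$$\frac{\mathbf E\,\Omega_{0,m}^{2k}}{(2k)!}\le\frac12\big((\Gamma(g)+o(1))\log m\big)^{k-1}\,\mathbf E\,\Omega_{0,m}^2;$$
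2. *if $g$ is a trigonometric polynomial, $W_0$ and $W_0'$ are uniform on $[-\sqrt m,\sqrt m]$, and $k=\lceil(\log\log m)^2\rceil$, then*
$$\frac{\mathbf E\,\Omega_{0,m}^{2k}}{(2k)!}\ge\big((\Gamma(g)-o(1))\log m\big)^k .$$

This is proved in Appendix B.2. The scale $\sqrt{\log m}$ is the usual one for centred additive functionals of planar Brownian motion [12]. We need it here with the sharp constant, for moments of growing order and for non-local kernels.

### 2.3 Spreads below the threshold

**Theorem 1.** *Under Assumption 1, let $\beta<1$. Uniformly over $a$ with $\beta_n(a)\le\beta$, the total variation distance between the laws of the returns under $\mathbb P_a$ and under $\mathbb P_0$ is $O((\log n)^{-1/2})$.*

The proof is in Appendix C.1. In this range, no test is asymptotically better than a random guess, even if $\sigma$, $H$, $\theta$, and $\Xi$ are known.

### 2.4 Spreads above the threshold

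For $\beta\ge1$, let
$$r(\beta)=\frac14\Big(1-\frac1\beta\Big).$$
This exponent has a simple heuristic meaning. When $\beta_n(a)=\beta$, a cluster of bounces becomes visible on windows of $n^{1/\beta}$ returns. The zeros of $\eta^\star$ meet about $n^{(1-1/\beta)/2}$ such windows, and each of them acts as one observation.

#### 2.4.1 An estimator based on a screening of the returns

The estimator first locates the clusters and then applies a moment method inside them. We first describe it for known $\sigma$ and $H$.

Fix $\beta>1$ and $0<\varepsilon<r(\beta)$. Choose
$$\frac1\beta<\alpha<\frac1\beta+\varepsilon,\qquad0<\delta<\min\Big(\frac\varepsilon{12},\frac\alpha5,\frac{1-\alpha}6\Big).$$
By Lemma 2, there are an angle $\psi\in(0,\pi/2)$ and a real filter $(\phi_0,\dots,\phi_R)$ such that $g(\omega)=|\sum_l\phi_le^{\mathrm il\omega}|^2$ satisfies
$$gf_H\le1,\qquad\alpha\beta\,\kappa_H\Gamma(g)\cos^4\psi>1.\tag{2}$$
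Put $m=\lfloor n^\alpha\rfloor$, $J=\lfloor n^\delta\rfloor$, $M=Jm$, and $k=\lceil(\log\log m)^2\rceil$. Cut the sample into $n'=\lfloor n/M\rfloor$ *blocks* of length $M$, and each block into $J$ *cells* of length $m$.

**Splitting.** Simulate an independent copy $G'$ of $G$ and set
$$X^{(1)}=X\cos\psi+G'\sin\psi,\qquad X^{(2)}=X\sin\psi-G'\cos\psi .$$
These series have amplitudes $a_1=a\cos\psi$ and $a_2=a\sin\psi$, and their noises are independent fGns. This is the classical duplication of a Gaussian sample [17].

**Whitening.** Simulate an independent centred stationary Gaussian sequence $G''$ with spectral density $1-gf_H$. For $R<i\le n$, set $Y_i=\sum_l\phi_lX^{(1)}_{i-l}+G_i''$. Then
$$Y_i=Z_i+a_1(\phi*d)_i,$$
where $Z$ is a standard Gaussian white noise independent of $W$. To the cell $(s,s+m]$ we attach the vector $y=(Y_i)_{s+R<i\le s+m}$. Its signal $v=((\phi*d)_i)_{s+R<i\le s+m}$ depends only on the bounces of that cell.

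**Screening.** Define the polynomials $h_q$ by
$$e^{t\langle v,y\rangle-t^2|v|^2/2}=\sum_{q\geq 0}h_q(v,y)\frac{t^q}{q!}.$$
Let $v'$ and $v''$ be independent cell signals generated by Brownian motions started uniformly on $[-\sqrt m,\sqrt m]$, and set
$$\varpi=\mathbf E\langle v',v''\rangle^{2k},\qquad T(y)=\frac{\mathbf E\,h_{2k}(v',y)}{\sqrt{(2k)!\,\varpi}} .$$
A block is *selected* if the sum $U$ of $T(y)$ over its cells exceeds $\sqrt J\log n$. The use of a polynomial of slowly growing degree is borrowed from the change-of-measure argument of Berger and Lacoin [3]; see also [2].

**Moments.** Let
$$\Pi_6(x,y)=\tfrac12x^2(x^2-y^2)(x+2y)(2x+y),\qquad\Pi_8(x,y)=x^2\,\Pi_6(x,y).$$
With $\zeta=(G_1-G_2,G_2-G_3)$, define the real polynomials $\widetilde\Pi_q(z)=\mathbb E\,\Pi_q(z+\mathrm i\zeta)$. They satisfy $\mathbb E\,\widetilde\Pi_q(z+\zeta)=\Pi_q(z)$. Let $\mathcal I$ be the set of $i$ such that $i$, $i+1$, and $i+2$ lie in the same selected block. The estimator is
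$$\widehat S=\frac{\sigma\tau^H}{\sin\psi}\left|\frac{\Sigma_8}{\Sigma_6}\right|^{1/2},\qquad\Sigma_q=\sum_{i\in\mathcal I}\widetilde\Pi_q\big(X^{(2)}_i-X^{(2)}_{i+1},\,X^{(2)}_{i+1}-X^{(2)}_{i+2}\big),$$
with $\widehat S=0$ if $\Sigma_6=0$, in particular if no block is selected.

Neither $\theta$ nor $\Xi$ is used. When $\sigma$ and $H$ are unknown, we estimate $H$ and $s=\sigma\tau^H$ by
$$\widehat H=\frac12\log_2\frac{V_2}{V_1},\qquad\widehat s^{\,2}=\frac{V_1}{4-4^{\widehat H}},\qquad V_L=\frac1n\sum_{i=0}^{n-2L}\big(p_{(i+2L)\tau}-2p_{(i+L)\tau}+p_{i\tau}\big)^2 .$$
We round $(\log\widehat s,\widehat H)$ to the grid $n^{-1/2}\mathbb Z^2$ and run the procedure with these values. If they are undefined or out of range, we return 0. We call this the *plug-in version*.

**Theorem 2.** *Under Assumption 1, let $\beta>1$ and $0<\varepsilon<r(\beta)$. Then $\mathbb P_0(\widehat S=0)\to1$ and, for every $A>0$,*
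$$\sup_{a\le A,\ \beta_n(a)\ge\beta}\ \mathbb P_a\left(\Big|\frac{\widehat S}S-1\Big|>n^{-r(\beta)+\varepsilon}\right)\longrightarrow0 .$$
*The same statements hold for the plug-in version.*

The proof is in Appendix D. In particular, rejecting $S=0$ when $\widehat S>0$ gives a consistent test, so the constant $\kappa_H$ in Theorem 1 cannot be improved.

#### 2.4.2 Optimality of the rate

**Theorem 3.** *Under Assumption 1, let $1\le\beta<\beta'$ and $\varepsilon>0$. Every estimator $\widetilde S$, possibly randomized and possibly using $\sigma,H,\theta,\Xi$, satisfies*
$$\liminf_{n\to\infty}\ \sup_{\beta\le\beta_n(a)\le\beta'}\ \mathbb P_a\left(\Big|\frac{\widetilde S}S-1\Big|>n^{-r(\beta)-\varepsilon}\right)\ge\frac12 .$$

This is proved in Appendix C.2. By Theorems 2 and 3, the minimax exponent is exactly $r(\beta)$. It rises continuously from 0 at the threshold toward $1/4$, the exponent corresponding to $\sqrt n$ bounces with known dates.

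## 3 A comparison with moment-based estimators

Roll's estimator of $S^2$ is a quadratic polynomial in the returns. So are the empirical variances from which all the estimators of [4] are built.

**Proposition 3.** *Under Assumption 1, every polynomial $F$ of degree at most $q$ in the returns satisfies*
$$\big(\mathbb E_aF-\mathbb E_0F\big)^2\le C\,a^4\sum_{1\le j\le q/2}\big((1+o(1))\beta_n(a)\big)^{j-1}\ \mathrm{Var}_0(F),$$
*where $C$ and the $o(1)$ do not depend on $a$, $q$, or $F$.*

The proof is in Appendix C.1. For a quadratic statistic, the shift caused by the spread is negligible compared to the sampling error as soon as $a\to0$. Take for instance $a=1/\log\log n$. Quadratic statistics do not react to this spread, whereas Theorem 2 estimates it with relative error $n^{-1/4+\varepsilon}$, for any $\varepsilon>0$.

When $\beta_n(a)\to\beta>1$, the shift remains negligible for all degrees up to $c\log\log n$, with $c<2/\log\beta$. A polynomial must therefore have a growing degree to react to such a spread.

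## 4 Conclusion

With a fractional mid price and binarized Ornstein-Uhlenbeck trades, the smallest spread that can be recovered from $n$ returns in a fixed window is asymptotically
$$S_c=\sigma\tau^H\left(\frac{\kappa_H}{\log n}\right)^{1/4}.$$
A fixed fraction of $S_c$ is invisible. A fixed multiple $S>S_c$ can be estimated with relative error $n^{-(1-(S_c/S)^4)/4+o(1)}$, and this exponent is minimax optimal.

These results are asymptotic, with $\theta$ fixed and a logarithmic scale. The estimator is designed to reach the optimal exponent, and we make no claim about its accuracy or its cost at usual sample sizes. Detection at $\beta=1$ and the sub-polynomial factors in the rate remain open.

## A Useful lemmas

The positive constants $c$ and $C$ may change from line to line and depend only on fixed parameters. Let $\mathbf P^\star$ be the law under which $W$ is a Brownian motion on $[0,\infty)$ with $W_0\sim\mathcal N(0,n/\theta)$.

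**Lemma 1.** *Under $\mathbb P_a$, the law of $(W_t)_{t\le n}$ is symmetric, and its density with respect to $\mathbf P^\star$ is at most $C\mathbf 1_{\mathcal E}$. Under $\mathbf P^\star$, a deterministic interval of length $\ell$ contains a zero of $W$ with probability at most $C\sqrt{\ell/n}$.*

*Proof.* Symmetry is clear. Let $x_t=W_{nt}/\sqrt n$. By Girsanov's and Itô's formulas, the density before conditioning on $\mathcal E$ is
$$\sqrt2\exp\Big(\frac\theta2-\frac\theta2x_1^2-\frac{\theta^2}2\int_0^1x_t^2dt\Big)\le\sqrt2e^{\theta/2}.$$
For the last claim, each $W_t$ has a density bounded by $C/\sqrt n$, and the mean range of a Brownian motion over a time $\ell$ is $C\sqrt\ell$. ∎

**Lemma 2.**

1. *The function $1/f_H$ is admissible.*
2. *For $\rho<1$, there is a finite real filter $\phi$ such that $g=|\widehat\phi|^2$ satisfies $gf_{H'}\le1$ and $\kappa_{H'}\Gamma(g)>\rho$ for all $H'$ near $H$.*
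3. *Let $\mathbf T$ be the $n\times n$ Toeplitz matrix with symbol $1/f_H$. Let $\widetilde X=Z+a\mathbf T^{1/2}d$, where $Z$ is standard Gaussian and independent of $d$. Then $X$ has the law of $\mathbf T^{-1/2}\widetilde X$ plus an independent Gaussian vector whose law does not depend on $a$.*

*Proof.* 1. Let $u=|1-e^{\mathrm i\omega}|^2/f_H$. By (1),
$$u(\omega)=C_H^{-1}\frac{|\omega|^{1+2H}}{1+|\omega|^{1+2H}u_0(\omega)},$$
with $u_0$ smooth and positive on $(-2\pi,2\pi)$. So $u$ is even, smooth outside $2\pi\mathbb Z$, and $|u^{(j)}(\omega)|\le C|\omega|^{1+2H-j}$ for $j\le3$ and $0<|\omega|\le\pi$. Hence $u'$ is absolutely continuous. Treating $|\omega|\le2h$ and $|\omega|>2h$ separately gives $\|u''(\cdot+h)-u''\|_{L^1}\le Ch^H$. The Fourier coefficients of $u$ therefore satisfy $\widehat u(L)=O(L^{-2-H})$. Since $u(0)=0$, we have $u=-\sum_{L\geq 1}\widehat u(L)|1-e^{\mathrm iL\omega}|^2$, and we take $c_L=-\widehat u(L)$.

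2\. The function $F_H=|1-e^{\mathrm i\omega}|^2f_H$ is jointly continuous in $(\omega,H)$. For $\eta>0$, choose an even trigonometric polynomial $\tilde g$ between $1/(F_H+2\eta)$ and $1/(F_H+\eta)$, and put $g=|1-e^{\mathrm i\omega}|^2\tilde g$. Then $\sup gf_H<1$, and $\Gamma(g)\to1/\kappa_H$ as $\eta\to0$ by dominated convergence. The Fejér-Riesz theorem provides $\phi$. Both inequalities persist near $H$, because $F_H$ and $\kappa_H$ are continuous in $H$.

3\. The Cauchy-Schwarz inequality in the frequency domain gives $\langle x,y\rangle^2\le\langle x,\mathrm{Cov}(G)x\rangle\langle y,\mathbf Ty\rangle$. Taking $y=\mathbf T^{-1}x$ shows that $\mathrm{Cov}(G)-\mathbf T^{-1}$ is a covariance matrix. ∎

The next two lemmas use the setting of Section 2.2. Let $e$ range over the connected components of $\{t\geq 0:W_t\ne0\}$, and let $\epsilon_e$ be the sign of $W$ on $e$. Almost surely no integer is a zero of $W$, so that
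$$\Omega_{s,t}=\sum_e\epsilon_e\,\xi_e^{s,t},\qquad\xi^{s,t}_e=\frac12\sum_{s<i,j\le t}g_{i-j}\big(\mathbf 1_e(i)-\mathbf 1_e(i-1)\big)d'_j .$$
We set
$$Q_{s,t}=\sum_e(\xi_e^{s,t})^2,\qquad b=8\|g\|^2 .$$
The variable $Q_{s,t}$ is a function of $(|W|,W')$ on $[s,t]$, and it equals $Q_{0,t-s}$ evaluated on the shifted paths.

Multiplying $W$ by an independent random sign changes neither $Q$ nor $\Omega^2$. After this operation, the $\epsilon_e$ are independent Rademacher variables given $(|W|,W')$ [18, Chapter XII]. The operation is unnecessary if $W_0$ is symmetric. In particular, $\mathbf E\,\Omega^2_{s,t}=\mathbf E\,Q_{s,t}$ for every initial law.

**Lemma 3.** *We have $(\xi_e^{s,t})^2\le b$ and $Q_{s,t}\le b(t-s)$, and $Q_{s,t}=0$ if $W$ has no zero in $[s,t]$. For integers $s\le u\le t$,*
$$|Q_{s,t}-Q_{s,u}-Q_{u,t}|\le b.\tag{3}$$
*For every $k\ge1$,*
$$\frac{\mathbf E(Q_{0,m}-kb)_+^k}{2^kk!}\le\frac{\mathbf E\,\Omega_{0,m}^{2k}}{(2k)!}\le\frac{\mathbf E\,Q_{0,m}^k}{2^kk!}.\tag{4}$$

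*Proof.* For finitely supported sequences,
$$\sum_{i,j}g_{i-j}x_iy_j=\sum_Lc_L\sum_{i\in\mathbb Z}(x_{i+1}+\dots+x_{i+L})(y_{i+1}+\dots+y_{i+L}).\tag{5}$$
The sum of a bounce sequence over any interval lies in $[-1,1]$, and each index belongs to $L$ windows of length $L$. The sequence $\mathbf 1_e(i)-\mathbf 1_e(i-1)$ has at most two non-zero terms, so $|\xi_e^{s,t}|\le\|g\|$. At most $t-s+1$ components contribute to $Q_{s,t}$, and none does if $s=t$ or if $W$ has no zero in $[s,t]$. This proves the first claims.

Fewer than $L$ windows of length $L$ contain both $u$ and $u+1$. Thus (5) gives $|\Omega_{s,t}-\Omega_{s,u}-\Omega_{u,t}|\le2\|g\|$. This holds for every choice of the signs $\epsilon_e$, so
$$\sum_e|\xi_e^{s,t}-\xi_e^{s,u}-\xi_e^{u,t}|\le2\|g\| .$$
Consequently, $Q_{s,t}$ is within $6\|g\|^2$ of $\sum_e(\xi_e^{s,u}+\xi_e^{u,t})^2$. The product $\xi_e^{s,u}\xi_e^{u,t}$ vanishes unless $u\in e$, so the cross terms contribute at most $2\|g\|^2$. This proves (3).

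The upper bound in (4) is the comparison of Rademacher and Gaussian moments. For the lower bound, expand $(\sum_e\epsilon_e\xi_e)^{2k}$, average over the signs, and keep only the terms in which $k$ distinct components each appear twice. They contribute
$$\frac{(2k)!}{2^kk!}\sum_{e_1,\dots,e_k\text{ distinct}}\xi_{e_1}^2\cdots\xi_{e_k}^2\ \ge\ \frac{(2k)!}{2^kk!}(Q_{0,m}-kb)_+^k .\qquad∎$$

The following is a version of Khas'minskii's lemma [13] for almost additive functionals.

**Lemma 4.** *Let $\bar\mu_m=4b+\sup_x\max_{j\le m}\mathbf E_xQ_{0,j}$. For every initial law and every $k\ge1$,*
$$\mathbf E\,Q_{0,m}^k\le k!\,\bar\mu_m^{k-1}\,\mathbf E\,Q_{0,m}.$$

*Proof.* Write $Q=Q_{0,m}$. For $y\ge0$, let $\nu$ be the first integer such that $Q_{0,\nu}>y+b$. If $\nu>m$, then $Q\le y+b$. If $\nu\le m$, Lemma 3 gives $Q_{0,\nu}\le y+3b$, and then
$$y<Q\le y+4b+Q_{\nu,m}.$$
By the strong Markov property, $\Psi(y)=\mathbf E(Q-y)_+$ satisfies
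$$\Psi(y)\le\bar\mu_m\mathbf P(Q>y)=-\bar\mu_m\Psi'(y)$$
almost everywhere. Hence $\Psi(y)\le e^{-y/\bar\mu_m}\mathbf EQ$. For $k\geq2$, we conclude with $\mathbf EQ^k=k(k-1)\int_0^\infty y^{k-2}\Psi(y)dy$. ∎

The last lemma uses the entropy calculus of Bakry and Émery [1].

**Lemma 5.** *Let $v$ be a finitely supported random vector, independent of a standard Gaussian vector $Z$. Let $P^t$ be the law of $Z+e^tv$, and let $K(t)$ be its relative entropy with respect to the law of $Z$. For $t_0\in\mathbb R$ and $0<h\le\ell$, there is $t\in[t_0,t_0+\ell-h]$ such that*
$$\|P^{t+h}-P^t\|_{\rm TV}\le\frac h{2\ell}\sqrt{K(t_0+2\ell)} .$$

*Proof.* The density of $P^t$ with respect to the standard Gaussian law is
$$\Lambda(x)=\mathbb E\exp\big(e^t\langle v,x\rangle-e^{2t}|v|^2/2\big).$$
It satisfies $\partial_t\Lambda=-\mathcal L\Lambda$, where $\mathcal L=\Delta-x\cdot\nabla$. The function $u=\log\Lambda$ is convex in $x$ and has bounded spatial derivatives, which justifies the integrations by parts below. Spatial integrals are taken against the Gaussian law.

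Let $I(t)=\int(\partial_t\Lambda)^2/\Lambda$ be the Fisher information about $t$. We have $K'=-\int u\,\mathcal L\Lambda=\int|\nabla u|^2\Lambda\ge0$. Since $\mathcal Lu=\mathcal L\Lambda/\Lambda-|\nabla u|^2$,
$$K''=I+\int\mathcal Lu\,\mathcal L\Lambda=2I+2\int\langle\nabla u,\nabla^2u\,\nabla u\rangle\Lambda\ \ge\ 2I .$$
Thus $K$ is non-negative, non-decreasing, and convex, and
$$\int_{t_0}^{t_0+\ell}I(t)\,dt\le\frac{K'(t_0+\ell)}2\le\frac{K(t_0+2\ell)}{2\ell}.$$
The interval $[t_0,t_0+\ell]$ contains at least $\ell/(2h)$ non-overlapping intervals of length $h$. On one of them, the integral of $I$ is at most $hK(t_0+2\ell)/\ell^2$. The result follows from $\|P^{t+h}-P^t\|_{\rm TV}\le\frac12\int_t^{t+h}\sqrt I$ and the Cauchy-Schwarz inequality. ∎

## B Proofs for the overlap of two order flows

### B.1 Proof of Proposition 1

*Covariance of the bounces.* We first consider a single Brownian motion. Let $\Phi$ be the standard Gaussian distribution function and $\varphi_t$ the density of $\mathcal N(0,t)$. For $h\ge0$, put
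$$w_h(y)=\mathbf E[d_1d_{1+h}\mid W_0=y],\qquad\gamma(h)=\gamma(-h)=\int w_h(y)\,dy .$$
For $h\ge2$,
$$\mathbf E[d_{1+h}\mid W_1=z]=\Phi(z/\sqrt h)-\Phi(z/\sqrt{h-1})=O(|z|h^{-3/2}).$$
When $d_1\ne0$, both $|W_0|$ and $|W_1|$ are at most $|W_1-W_0|$. Hence $|w_h(y)|\le C(1+h)^{-3/2}e^{-y^2/4}$ for all $h\ge0$. Moreover, $|\varphi_{t-1}(y-z)-\varphi_t(z)|\le C(1+|y|)/t$ for $t\ge2$. The Markov property then gives, uniformly in $z$, $t\geq 1$, and $h\geq 0$,
$$\mathbf E[d_td_{t+h}\mid W_0=z]=\gamma(h)\varphi_t(z)+O\big(t^{-1}(1+h)^{-3/2}\big).\tag{6}$$

Since the Lebesgue measure is invariant for Brownian motion,
$$\sum_{i,j=1}^L\gamma(i-j)=\int\mathbf P(W_0W_L<0\mid W_0=z)\,dz=\sqrt{2L/\pi}.$$
These sums determine $\gamma$. It is therefore $\sqrt{2/\pi}$ times the autocovariance of the fGn of exponent $1/4$.

*Trigonometric polynomials.* Suppose that $g_h=0$ for $|h|>R$. By independence,
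$$\mathbf E_x\Omega_{0,m}^2=\sum_{i,j,i',j'\in[1,m]}g_{i-j}\,g_{i'-j'}\,\mathbf E_x[d_id_{i'}]\,\mathbf E_x[d'_jd'_{j'}].$$
Put $t=\min(i,i')$, $h=i'-i$, $p=i-j$, and $q=i'-j'$. Only $|p|,|q|\le R$ contribute, and then $|\min(j,j')-t|\le R$. By (6), the product of the two expectations is
$$\gamma(h)\gamma(h+p-q)\varphi_t(x_1)\varphi_t(x_2)+O\big(t^{-3/2}(1+|h|)^{-3}\big).$$
The errors are summable. We now extend the sum of the main terms to all $(h,p,q)$, for each $t\in[1,m]$. The added terms have $t\le R$ or $t+|h|>m-R$, so they contribute $O(1)$. By Parseval's identity,
$$\sum_{h,p,q}g_pg_q\gamma(h)\gamma(h+p-q)=\frac1{\pi^2}\int_{-\pi}^\pi g^2f_{1/4}^2=4\pi\Gamma(g).$$
Thus, uniformly in $x$ and $m$,
$$\mathbf E_x\Omega_{0,m}^2=2\Gamma(g)\sum_{t=1}^m\frac{e^{-|x|^2/(2t)}}t+O(1).$$
The three statements follow for such $g$. For the third one, each term of the sum has integral $2\pi$ in $x$, and the initial density in the plane is $O(1/m)$.

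*General kernels.* Let $\Omega^{(L)}$ be the overlap for the kernel $D_L$. In (5), sort the windows according to $i$ modulo $L$. Up to two terms bounded by 1, each class gives an overlap with kernel $D_1=1$, over at most $m/L$ steps, of the Brownian motions $(W_{i+Lt},W'_{i+Lt})/\sqrt L$. The polynomial case therefore gives
$$\|\Omega^{(L)}_{0,j}\|_2\le CL\sqrt{\log m}\qquad(j\le m)$$
for all starting points. In the setting of statement 3, the rescaled initial densities are $O(\sqrt{L/m})$, so the bound improves to $CL$. Comparing the displayed bound with statement 2 for $D_L$ also gives $\sqrt{\Gamma(D_L)}\le CL$.

By Minkowski's inequality, truncating $g=\sum_Lc_LD_L$ at $L=R$ changes both $\|\Omega_{0,j}\|_2/\sqrt{\log m}$ and $\sqrt{\Gamma(g)}$ by at most $C\sum_{L>R}L|c_L|$. Letting $R\to\infty$ proves statements 1 and 2. Summing the bounds $CL|c_L|$ proves statement 3. ∎

### B.2 Proof of Proposition 2

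Proposition 1 gives $\bar\mu_m\le(2\Gamma(g)+o(1))\log m$. Statement 1 then follows from (4) and Lemma 4.

For statement 2, let $R$ be the degree of $g$ and $m'=\lfloor m/(k+1)\rfloor$. For $1\le j\le k$, put
$$Q^{(j)}=Q_{0,(j+1)m'},\qquad\mu=\inf_{|x|\le\log m,\ m'\le l\le m}\mathbf E_xQ_{0,l},\qquad E_j(z)=\frac{\mathbf E(Q^{(j)}-z)_+^j}{j!\,\mu^{j-1}} .$$
By Proposition 1, $\mu\sim2\Gamma(g)\log m$.

*Initial step.* The mean number of integer times in $[1,m']$ at which $(W,W')$ is in the unit disc is at least $cm'/m$. From the first such visit, the mean number of visits is at most $C\log m$. A visit thus occurs with probability at least $c/(k\log m)$. If $\nu$ is the first visit, (3) gives $Q^{(1)}\ge Q_{\nu,2m'}-b$. Therefore
$$E_1(2kb)\ge\frac{c\,(\mu-b-2kb)}{k\log m}\ge\frac ck .$$

*Induction.* If $Q_{0,i}\ne Q_{0,i-1}$, both $W$ and $W'$ vanish somewhere in $[i-R-1,i]$, because $g_h=0$ for $|h|>R$. We bound the oscillations of the two paths on these intervals. Outside an event of probability $\pi_m\le Cme^{-c\log^2m}$, every such $i\le m$ satisfies $|(W_i,W_i')|\le\log m$.

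Let $j<k$ and $y\ge0$, and let $\nu$ be the first integer such that $Q_{0,\nu}>y+b$. If $Q^{(j)}>y+b$, then $\nu\le(j+1)m'$. Whenever $\nu\le(j+1)m'$, (3) gives $Q^{(j+1)}-y\ge Q_{\nu,(j+2)m'}$. By the strong Markov property,
$$\mathbf E(Q^{(j+1)}-y)_+\ge\mu\big(\mathbf P(Q^{(j)}>y+b)-\pi_m\big).$$
For $z\geq0$, multiply by $(j+1)j(y-z)^{j-1}$ and integrate over $y\in[z,z+bm]$. Since $Q^{(j)}\le bm$, we obtain, for large $m$,
$$E_{j+1}(z)\ge E_j(z+b)-(bm)^k\pi_m .$$

As $k^2(bm)^k\pi_m\to0$, iteration yields $E_k((k+1)b)\ge c/k$. Since $Q_{0,m}\ge Q^{(k)}-b$, (4) gives
$$\frac{\mathbf E\,\Omega_{0,m}^{2k}}{(2k)!}\ge\frac c{k\mu}\Big(\frac\mu2\Big)^k .$$
Finally, $(c/(k\mu))^{1/k}\to1$ for our choice of $k$. ∎

## C Proofs of the lower bounds

In this appendix, $g=1/f_H$. By Lemma 2, it is enough to prove the lower bounds for the observation $\widetilde X=Z+av$, where $v=\mathbf T^{1/2}d$. This also applies to Proposition 3, since conditioning a polynomial of $X$ on $\widetilde X$ preserves its means and increases neither its degree nor its variance. For two independent copies of the signal, $\langle v,v'\rangle=\Omega_{0,n}$.

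### C.1 Proofs of Theorem 1 and Proposition 3

The likelihood ratio of $\widetilde X$ with respect to $Z$ is
$$\Lambda(x)=\sum_{q\geq0}\frac{a^q}{q!}\,\mathbb E\,h_q(v,x).$$
Its term of index $q$ belongs to the Wiener chaos of order $q$ and has squared norm $a^{2q}\mathbb E[\Omega_{0,n}^q]/q!$. This is the standard computation of the low-degree method [14].

The odd terms vanish by symmetry. For $q=2j\geq 2$, we apply Lemma 1 to both copies, then Proposition 2(1) and Proposition 1(3):
$$\frac{a^{4j}\,\mathbb E\,\Omega_{0,n}^{2j}}{(2j)!}\le Ca^4\big((1+o(1))\beta_n(a)\big)^{j-1}.$$
If $\beta_n(a)\le\beta<1$, summing over $j$ gives $\mathbb E_0(\Lambda-1)^2=O(a^4)=O(1/\log n)$, which proves Theorem 1.

For Proposition 3, write $\mathbb E_aF-\mathbb E_0F=\mathrm{Cov}_0(F,\Lambda)$. Only the chaoses of orders 1 to $q$ contribute, and the Cauchy-Schwarz inequality concludes. ∎

### C.2 Proof of Theorem 3

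Decreasing $\beta'$ if necessary, choose $\alpha>0$ with $1/\beta-\varepsilon<\alpha<1/\beta'$. Let $m=\lfloor n^\alpha\rfloor$ and $N=\lceil\sqrt{n/m}\,\log n\rceil$. Let $\mathcal A$ be the event that the zeros of $W$ in $[0,n]$ meet at most $N$ of the intervals $[lm,(l+1)m]$.

By Lemma 1 and Markov's inequality, $\mathbb P_a(\mathcal A^c)=O(1/\log n)$. We may thus condition the law of $W$ on $\mathcal A$, at a cost $o(1)$ in total variation. Its density with respect to $\mathbf P^\star$ is then at most $C\mathbf 1_{\mathcal A}$.

*Entropy bound.* Let $\beta_n(a)=\beta'$. The event $\mathcal A$ depends only on $|W|$. Averaging over the signs $\epsilon_e$ and using $\cosh x\le e^{x^2/2}$, we get
$$\mathbb E_0\Lambda^2=\mathbb E\,e^{a^2\Omega_{0,n}}\le C\,\mathbf E^\star\big[\mathbf 1_{\mathcal A}\,e^{a^4Q_{0,n}/2}\big],\tag{7}$$
where both paths have law $\mathbf P^\star$ on the right-hand side.

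Set $u_0=0$. For $l\geq1$, let $s_l$ be the first integer $j>u_{l-1}$ such that $W$ vanishes in $[j-1,j]$, and let $u_l=s_l+m$. These are finite stopping times. The corresponding zeros are more than $m$ apart, so $s_{N+1}>n$ on $\mathcal A$. There is no zero in $[u_{l-1},s_l-1]$. Lemma 3 therefore gives, on $\mathcal A$,
$$Q_{0,n}\le CN+\sum_{l=1}^NQ_{s_l,u_l}.$$

By Proposition 1, $a^4\bar\mu_m/2\le\alpha\beta'+o(1)$, and $\alpha\beta'<1$. Lemma 4 then gives $\sup_x\mathbf E_xe^{a^4Q_{0,m}/2}\le C$. Applying the strong Markov property $N$ times, we see that (7) is at most $e^{CN}$. By Jensen's inequality, the relative entropy of $\widetilde X$ with respect to $Z$ is at most $CN$.

*Two close amplitudes.* Apply Lemma 5 with
$$\beta_n(e^{t_0})=\beta,\qquad\ell=\tfrac18\log(\beta'/\beta),\qquad h=3n^{-r(\beta)-\varepsilon}.$$
Then $\beta_n(e^{t_0+2\ell})=\beta'$. Since $\sqrt N\le n^{r(\beta)+\varepsilon/4+o(1)}$, we obtain two amplitudes $e^t$ and $e^{t+h}$ in the required range whose laws are at distance $o(1)$ in total variation. For large $n$, no number approximates both with relative error at most $h/3$. Any estimator thus fails for one of them with probability at least $1/2-o(1)$. ∎

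## D Proof of Theorem 2

By Lemma 1, we may suppose that $W$ has law $\mathbf P^\star$ and show that the intersection of $\mathcal E$ with the failure event has vanishing probability. All the estimates are uniform over the amplitudes in the theorem. We use repeatedly that $(Ck\log n)^{Ck}=n^{o(1)}$.

### D.1 Moments of the cell statistic

Let $y=Z+a_1v$, with $v$ fixed. The generating function of the $h_q$ gives $\mathbb E\,h_q(v',y)=(a_1\langle v,v'\rangle)^q$ and
$$\mathbb E\,h_q(v',y)h_q(v'',y)=\sum_{j=0}^q\binom qj^2j!\,\langle v',v''\rangle^j\big(a_1^2\langle v,v'\rangle\langle v,v''\rangle\big)^{q-j}.\tag{8}$$
Thus $T(Z)$ has mean 0 and variance 1, and
$$\overline T(v):=\mathbb E[T(y)\mid v]=\frac{a_1^{2k}\,\mathbf E[\langle v,v'\rangle^{2k}\mid v]}{\sqrt{(2k)!\,\varpi}}\ \ge0 .\tag{9}$$

The scalar product $\langle v,v'\rangle$ differs from $\Omega_{0,m}$, for the kernel $g$ of (2), by at most $2R$ bounded terms. By Proposition 2(2) and Minkowski's inequality,
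$$\varpi\ge(2k)!\big((\Gamma(g)-o(1))\log m\big)^k\geq1 .$$
Suppose that the Brownian motion starts the cell uniformly on $[-\sqrt m,\sqrt m]$. Then (2) gives, for large $n$,
$$\mathbf E\,\overline T(v)=\Big(\frac{a_1^{4k}\varpi}{(2k)!}\Big)^{1/2}\ge(1+c)^{k/2}\ge\log^2n.\tag{10}$$

For arbitrary initial laws, Propositions 1(1) and 2(1) give $\|\langle v,v'\rangle\|_{4k}\le Ck\sqrt{\log n}$. With (8) and Hölder's inequality, this yields
$$\mathbf E\langle v,v'\rangle^{4k}\le n^{o(1)},\qquad\mathbf E\,T(y)^2\le n^{o(1)}.\tag{11}$$

### D.2 Few blocks are selected

In a block without bounces, $U$ equals the sum $U^0$ of $J$ independent copies of $T(Z)$. For fixed $p>2$, hypercontractivity [11, Theorem 5.10] gives $\|T(Z)\|_p\le(p-1)^k=n^{o(1)}$. The Fuk-Nagaev inequality for independent centred variables of variance 1 [16, Corollary 1.8] states that
$$\mathbb P(U^0>x)\le C_pJ\,\|T(Z)\|_p^p\,x^{-p}+e^{-c_px^2/J}.$$
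With $x=\sqrt J\log n$ and $p$ large, this is at most $n^{-2}$ for large $n$.

So, with probability tending to 1, no block without bounces is selected. When $a=0$, we have $U=U^0$ in every block, which proves $\mathbb P_0(\widehat S=0)\to1$.

By Lemma 1, the mean number of blocks containing a bounce is $O(\sqrt{n/M})$. Hence, with probability tending to 1,
$$|\mathcal I|\le\sqrt{nM}\,\log n.\tag{12}$$

### D.3 The selected blocks contain many bounces

Let $N$ be the number of bounces in a block, and let $N_0=\sqrt m/J^2$. A block is called *good* if it is selected and $N\ge N_0$.

*One block.* Condition on the past of $(W,Z)$ at the start of a block, and suppose that $|W|\le\sqrt M$ at that time. For each cell in the second half of the block, the initial value of $W$ has density at least $c/\sqrt M$ on $[-\sqrt m,\sqrt m]$. Since $\overline T\geq0$, (10) gives
$$\mathbf EU\ge c\sqrt J\log^2n .$$

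The product $\langle v,v'\rangle$ vanishes unless $d'$ has a bounce within distance $R$ of a bounce of $d$. Each index is a bounce of $d'$ with probability at most $C/\sqrt m$. By (9), (11), and the Cauchy-Schwarz inequality, each cell satisfies
$$\mathbf E\big[T(y)\mathbf 1_{N<N_0}\big]=\mathbf E\big[\overline T(v)\mathbf 1_{N<N_0}\big]\le n^{o(1)}\big(N_0/\sqrt m\big)^{1/2}=n^{o(1)}/J .$$
Thus $\mathbf E[U\mathbf 1_{N\ge N_0}]\ge2\sqrt J\log n$, and so $\mathbf E[U\mathbf 1_{\rm good}]\ge\sqrt J\log n$. By (11), $\mathbf EU^2\le J^2n^{o(1)}$. The Cauchy-Schwarz inequality shows that the block is good with conditional probability at least $J^{-1}n^{-o(1)}\ge J^{-2}$.

*All the blocks.* Let $K$ be the number of blocks that start with $|W|\le\sqrt M$. We use the following approximation of local time [10]. For a Brownian motion $w$ on $[0,1]$, the quantity
$$q^{-1/2}\,\#\{0\le l<q:|w_{l/q}|\le q^{-1/2}\}$$
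converges in probability, as $q\to\infty$, to twice the local time of $w$ at 0. This local time is almost surely positive on the event that $w$ has a zero.

We apply this with $q=n'$ to $w_t=W_{tn'M}/\sqrt{n'M}$, whose initial law converges in total variation to $\mathcal N(0,1/\theta)$. A zero in $[n'M,n]$ has probability $o(1)$ by Lemma 1. With $K_0=\sqrt{n'}/\log n$, we get
$$\mathbf P^\star(\mathcal E,\ K<K_0)\to0 .$$

Let $K_{\rm g}$ be the number of good blocks. Since $1-e^{-1}>0.6$, successive conditioning gives $\mathbf E^\star\exp(0.6J^{-2}K-K_{\rm g})\le1$. Therefore
$$\mathbf P^\star\big(K\ge K_0,\ K_{\rm g}<\tfrac12J^{-2}K_0\big)\le e^{-0.1J^{-2}K_0}\to0,$$
because $5\delta<1-\alpha$.

*Terminal bounces.* A bounce $i$ is called *terminal* if $d_{i+1}=d_{i+2}=0$. Given the past, the next two terms of $d$ are zero with probability at least $1/4$. With probability tending to 1, every stretch of $\lceil\log^2n\rceil$ indices in $[1,n]$ therefore contains two consecutive zeros of $d$.

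On this event, each bounce not too close to the end of its block is terminal or is followed within $\lceil\log^2n\rceil$ steps by a terminal bounce. As $N_0$ grows polynomially, each good block contributes at least $N_0/(2\log^2n)$ terminal bounces to $\mathcal I$. Let $N^*$ be the number of terminal bounces in $\mathcal I$. On $\mathcal E$, outside an event of vanishing probability,
$$N^*\ge\frac{K_0N_0}{4J^2\log^2n}\ge\sqrt n\,J^{-5}.\tag{13}$$

### D.4 The moment step

The non-zero terms of $d$ alternate in sign. Up to a global sign, the possible non-zero triples and their differences are as follows.

| $(d_i,d_{i+1},d_{i+2})$ | $(d_i-d_{i+1},\,d_{i+1}-d_{i+2})$ |
|---|---|
| $(1,0,0)$ | $(1,0)$ |
| $(0,1,0)$ | $(-1,1)$ |
| $(0,0,1)$ | $(0,-1)$ |
| $(1,-1,0)$ | $(2,-1)$ |
| $(1,0,-1)$ | $(1,1)$ |
| $(0,1,-1)$ | $(-1,2)$ |
| $(1,-1,1)$ | $(2,-2)$ |

The polynomials $\Pi_6$ and $\Pi_8$ are homogeneous of even degree. They equal 1 on the first row and 0 on all the others. The noise of $X^{(2)}$ is independent of $(W,\mathcal I)$, so
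$$\mathbb E[\Sigma_q\mid W,\mathcal I]=a_2^q\,N^*,\qquad q\in\{6,8\}.$$

The sequence $G_i-G_{i+1}$ has autocovariance $O(h^{2H-4})$ at lag $h$, which is summable for every $H$. Given $(W,\mathcal I)$, each term of $\Sigma_q$ is a polynomial in two consecutive values of this sequence, with bounded degree and bounded coefficients. Wick's formula then gives
$$\mathrm{Var}(\Sigma_q\mid W,\mathcal I)\le C|\mathcal I| .$$

We have $a_2^{-q}\le C\log^2n$. By (12), (13), and Chebyshev's inequality, on $\mathcal E$,
$$\frac{\Sigma_q}{a_2^qN^*}-1=O_P\left(\frac{(nM)^{1/4}J^5\log^3n}{\sqrt n}\right)=o_P\big(n^{-(1-\alpha)/4+6\delta}\big)=o_P\big(n^{-r(\beta)+\varepsilon}\big).$$
Hence $|\Sigma_8/\Sigma_6|^{1/2}=a_2\big(1+o_P(n^{-r(\beta)+\varepsilon})\big)$. This proves the theorem when $\sigma$ and $H$ are known.

### D.5 The plug-in version

We use Le Cam's discretization argument [20, Section 5.7]. Fix $\psi$ and $\rho<1$ such that $\alpha\beta\rho\cos^4\psi>1$. By Lemma 2(2) and a locally finite covering of $(0,1)$, the filter can be chosen as a function of $H$ that takes finitely many values on each compact set.

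After whitening, Appendices D.1 to D.3 depend on $H$ only through this filter and the margin in (2). The constant in Appendix D.4 is locally bounded in $H$. The result already proved is thus locally uniform in $H$. It also remains true if the range of amplitudes is enlarged by a factor $1+o(1)$.

Uniformly in $a\le A$, and for $L\in\{1,2\}$,
$$V_L/s^2=(4-4^H)L^{2H}+O_P(n^{-1/2}).$$
Indeed, the second differences of the fBm have summable covariances. By Lemma 1, the spread modifies $O(\sqrt n)$ terms of the sum on average, and each modification has bounded conditional mean absolute value after division by $s^2$. It follows that $(\log\widehat s,\widehat H)=(\log s,H)+O_P(n^{-1/2})$.

Fix $\eta>0$ and a sequence of amplitudes, either zero or in the range of the theorem. With probability at least $1-\eta$, the rounded estimate belongs to a deterministic set of boundedly many grid points $(\log s',H')$, all within $O(n^{-1/2})$ of $(\log s,H)$. Along any sequence of such points, the procedure tuned to $(s',H')$ fails with vanishing probability when the mid-price returns are an fGn with scale $s'$ and exponent $H'$.

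The fGn model is locally asymptotically normal in its variance and its exponent, at rate $\sqrt n$, uniformly over bounded local parameters [8, Theorem 3.4 and Section 4]. Applied to the mid-price returns divided by $s$, this shows that their laws under $(s',H')$ and $(s,H)$ are mutually contiguous. Contiguity is preserved when we adjoin $W$ and the auxiliary randomness, which are independent of these returns and have the same law in both cases. The procedure tuned to $(s',H')$ therefore also fails with vanishing probability under the true parameters.

A union bound over the grid points shows that the plug-in version fails with probability at most $\eta+o(1)$. Since $\eta$ and the sequence of amplitudes are arbitrary, the proof is complete. ∎
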